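\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Exploration Collapse in RLVR: Permanent or Temporary,\\ Depending on the Pass@k Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards tends to concentrate a language model on few of its correct solutions. Yu's Exploration Vanishing theorem explains this through a single update. We analyze the entire sampled training run of a tabular autoregressive softmax policy, for any initialization, group size and constant learning rate. For a class of advantage rules that includes REINFORCE, GRPO and unbiased \texttt{pass@k} estimators, we show that one coefficient of the rule decides whether collapse can be permanent. If it is zero, a discovered solution rises monotonically to probability one, and sufficiently rare alternatives are never rewarded, with high probability. If it is positive, every correct solution almost surely dominates the policy infinitely often. We find the exact limit law in this case: on the time scale $\log\log t$, the dominant response is driven by independent Markov chains whose rates depend on neither the initialization, the learning rate nor $k$. Two published unbiased estimators of the same \texttt{pass@k} gradient fall on opposite sides of this dichotomy.
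\end{abstract}

\section{Introduction}

Large Language Models (LLMs) are commonly taught to reason by sampling several responses and reinforcing those that a verifier accepts. A problem usually has many correct solutions, and such training can narrow the range that the model produces \cite{Yue}. One proposed remedy is to optimize \texttt{pass@k} \cite{Chen}, the chance that $k$ attempts include a success.

Yu \cite{Yu} argued against this remedy. On one prompt, the \texttt{pass@k} gradient is a multiple of the \texttt{pass@1} gradient. Yu's Exploration Vanishing theorem then considers a discovered correct mode $M_1$ and a correct mode $M_2$ of probability below $\epsilon$. It states that a batch of $k$ samples finds $M_2$ with probability at most about $k\epsilon$, that updates increase the mass of $M_1$, and that the gap between the two metrics vanishes if this mass tends to one. The argument treats one update to first order. It does not decide what infinitely many updates do.

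In this paper, we follow the sampled process through the whole run. Two behaviors occur:

1. Under \emph{one-sided} rules, such as REINFORCE without a baseline, collapse is temporary. At a typical late time the policy is nearly a point mass, but the response carrying the mass keeps changing. We obtain the joint limit law of this response at any finite set of times $t^{u_1},\dots,t^{u_J}$. The long-run expected mass of $M_2$ is positive and does not depend on $\epsilon$.

2. Under \emph{contrastive} rules, such as GRPO, collapse can be permanent. We bound the probability that $M_2$ is \emph{ever} rewarded. Outside that event, the discovered response gains mass monotonically, for every learning rate.

The \texttt{pass@k} gradient has unbiased estimators of both kinds. Thus $k$ sets the speed at which failures disappear, while the estimator decides whether a lost mode must return.

\section{Background and Related Work}

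\subsection{Autoregressive Softmax Policies}

Fix one prompt and a vocabulary of size $v\ge2$. A response $y$ is a string of $T\ge1$ tokens. We write $s\preceq y$ if $s$ is a prefix of $y$. Each prefix $s$ with $|s|<T$ has its own logits:
\[
\pi_\theta(a\mid s)=\frac{e^{\theta_{s,a}}}{\sum_b e^{\theta_{s,b}}}.
\]
Let $\pi(s)$ be the probability that the response begins with $s$. The case $T=1$ is a single softmax over complete responses.

\subsection{Verifiable Rewards and Advantage Rules}

A verifier accepts a nonempty set $Y^*$ of correct responses. Put $\chi(y)=\one\{y\notin Y^*\}$. We assume throughout:
\begin{quote}
(A) Every correct response can be made wrong by changing its last token.
\end{quote}
For $T=1$, this only says that a wrong response exists. A prefix is \emph{viable} if it has a correct completion. A token $a$ is viable at $s$ if $sa$ is viable, and \emph{dead} otherwise. Let $d_s$ count the viable tokens at $s$.

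Let $q(s)$ be the probability of a wrong response given the prefix $s$, and put $q=q(\emptyset)$. Then \texttt{pass@k} equals $J_k=1-q^k$. At step $t$ we draw $y_1,\dots,y_n$ independently from $\pi_t=\pi_{\theta_t}$ and set
\begin{equation}\label{update}
\theta_{t+1}=\theta_t+\eta\sum_{i=1}^n A_i\,\nabla_\theta\log\pi_{\theta_t}(y_i).
\end{equation}
If $f$ samples are wrong, each correct sample has $A_i=A_f^+\ge0$ and each wrong sample has $A_i=-A_f^-\le0$. The rule is \emph{admissible} if $A^+_{n-1}>0$ and $\sum_iA_i\ge0$ in every group. Its \emph{order} is
\[
k=1+\min\{j: A_j^++A_{j+1}^->0\}.
\]
We call it \emph{one-sided} if $A^+_{k-1}>0$ and \emph{contrastive} if $A^+_{k-1}=0$.

\subsection{Pass@k and Mode Collapse in RLVR}

Tang et al.\ \cite{Tang} and Walder and Karkhanis \cite{Walder} derive unbiased \texttt{pass@k} gradient estimators. Takashiro et al.\ \cite{Takashiro} add a leave-two-out baseline that centers the advantages. Davis and Recht \cite{Davis} and Thrampoulidis et al.\ \cite{Thram} identify the objectives that advantage rules ascend in expectation. The mean formula \eqref{mean} below is of this known type. Barakat et al.\ \cite{Barakat} study interference between prompts, which we do not consider.

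Several works go beyond \cite{Yu} on collapse. Sinha et al.\ \cite{Sinha} prove divergence of outcome probability ratios under gradient flow. Lochab et al.\ \cite{Lochab} show that, under GRPO, the log-ratio of two correct solutions drifts toward the likelier one. D'Aliberti et al.\ \cite{dAliberti} extend the winner-takes-all analysis to solution modes and bound the expected one-step signal of a rare mode. Expected updates cannot separate our two behaviors, since rules of both kinds can have identical expected updates.

The closest work on sampled dynamics is that of Mei et al.\ \cite{Mei} and Robertson et al.\ \cite{Robertson}, who prove convergence to optimal reward for any constant learning rate. Robertson et al.\ show that single-sample REINFORCE tries every action infinitely often. They also observe that, with tied optimal actions, the policy need not settle on one of them. We borrow from this line the use of the conserved sum of logits together with martingale estimates for each logit. The infinite-exploration claim in Part~1 of our theorem extends theirs to group rules. Chung et al.\ \cite{Chung} showed earlier that a baseline can change the outcome of learning as well as its variance. To our knowledge, the limit law and the dichotomy below are new.

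\section{Analysis of Sampled Pass@k Training}

We write $\E_t$ for expectation given the history before step $t$, and $\E_\pi$ for expectation over one response from $\pi_t$. The positive constants $c,C$ depend only on $v,T,n,\eta$ and the rule, unless stated otherwise.

\subsection{The Sampled Gradient}

Let $\psi$ be a function of the response, known before step $t$, with $|\psi|\le1$ and $\E_\pi\psi=0$. Put $g=\eta\sum_iA_i\psi(y_i)$, so that $|g|\le C$. Every logit increment has this form.

If $j$ of the other samples are wrong, sample $i$ receives $A_j^+$ when correct and $-A^-_{j+1}$ when wrong. Since $\E_\pi[\psi(1-\chi)]=-\E_\pi[\psi\chi]$,
\begin{equation}\label{mean}
\E_tg=-\kappa\,\E_\pi[\psi\chi],\qquad
\kappa=\eta n\sum_{j=0}^{n-1}\binom{n-1}{j}q^j(1-q)^{n-1-j}(A_j^++A_{j+1}^-).
\end{equation}
The expected update is therefore $\kappa\nabla J_1$. The polynomial $\kappa/q^{k-1}$ is positive on $[0,1]$, so $cq^{k-1}\le\kappa\le Cq^{k-1}$.

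\begin{lemma}[Fluctuations of the sampled gradient]\label{noise}
Let $(\psi,g)$ and $(\psi',g')$ be as above.
\begin{enumerate}
\item[(a)] $\E_t|g|\le C\kappa\,\E_\pi|\psi|$.
\item[(b)] If the rule is one-sided and $q\le1/2$, then $\E_tg^2\ge c\kappa\,\E_\pi[\psi^2(1-\chi)]$.
\item[(c)] If $\E_\pi[\psi\psi']=0$, then $|\E_t[gg']|\le C\kappa\,\E_\pi[(\psi^2+\psi'^2)(\chi+q)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $A_i=0$ unless at least $k-1$ other samples are wrong. That event is independent of $y_i$ and has probability at most $Cq^{k-1}$.

(b) With probability at least $c\kappa$, exactly the first $n-k+1$ samples are correct. On this event, $g=\eta A^+_{k-1}\sum_{i\le n-k+1}\psi(y_i)$. The terms are conditionally i.i.d., so the second moment of the sum is at least that of one term.

(c) Groups with $f<k-1$ contribute nothing. For $f\ge k$, use $|gg'|\le C\sum_i(\psi^2+\psi'^2)(y_i)$ and
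\[
\E_t[\psi(y_i)^2\one\{f\ge k\}]\le Cq^{k-1}\E_\pi[\psi^2(\chi+q)].
\]
For $f=k-1$, only correct samples have nonzero weight. Expanding $gg'$ bounds this contribution by $Cq^{k-1}$ times
\[
|\E_\pi[\psi\psi'(1-\chi)]|+|\E_\pi[\psi(1-\chi)]\,\E_\pi[\psi'(1-\chi)]|.
\]
Since $\psi$, $\psi'$ and $\psi\psi'$ have mean zero, we may replace $1-\chi$ by $\chi$. By Cauchy--Schwarz, the result is at most $\E_\pi[(\psi^2+\psi'^2)\chi]$.
\end{proof}

Both kinds of rule are in use.

\textbf{Situation I, one-sided rules:} REINFORCE without a baseline has $A^+_f=1$ and $A_f^-=0$. It is likelihood ascent on the verified samples, and on an all-correct batch it is the update used in the proof in \cite{Yu}. Another example, for $k\le n$, is
\begin{equation}\label{ei}
A_f^+=\frac kn\binom{f}{k-1}\Big/\binom{n-1}{k-1},\qquad A_f^-=0.
\end{equation}
This is one of the estimators of \cite{Walder}, and for $n=k$ it is the leave-one-out estimator of \cite{Tang}.

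\textbf{Situation II, contrastive rules:} On-policy GRPO \cite{Shao} without a KL term is contrastive of order one. For $k<n$, the centered estimator of \cite{Takashiro} is
\begin{equation}\label{l2o}
A_f^+=\frac kn\binom{f}{k}\Big/\binom{n-1}{k},\qquad A_f^-=\frac{n-f}{f}A_f^+\quad(0<f<n),\qquad A_n^-=0.
\end{equation}

Rules \eqref{ei} and \eqref{l2o} are admissible of order $k$, and both satisfy $A_j^++A^-_{j+1}=\frac kn\binom j{k-1}/\binom{n-1}{k-1}$. Hence both have $\kappa=\eta kq^{k-1}$ and expected update exactly $\eta\nabla J_k$.

\subsection{Exploration Vanishing over the Whole Run}

We first describe the limit process. For each viable $s$ with $|s|<T$, let $(\xi_s(w))_{w\in\mathbb R}$ be a stationary Markov chain on the viable tokens at $s$. It jumps to each other viable token at rate $1/v$. Thus $\xi_s(w)$ is uniform, and for $0<u<u'$,
\begin{equation}\label{kernel}
\Pr\big(\xi_s(\log u')=b\mid\xi_s(\log u)=a\big)=\frac1{d_s}+\Big(\one\{a=b\}-\frac1{d_s}\Big)\Big(\frac u{u'}\Big)^{d_s/v}.
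\end{equation}
Take these chains independent. Let $Y(w)$ be the correct response built from the empty prefix by appending $\xi_s(w)$ to the current prefix $s$ until the length is $T$.

Fix any evaluation budget $k'\ge2$, and let $\Gamma_t=J_{k'}-J_1=q_t-q_t^{k'}$ be the gap at step $t$.

\begin{theorem}[Temporary and permanent collapse]\label{main}
Run \eqref{update} from any $\theta_0$, with any $\eta>0$ and any admissible rule of order $k$.
\begin{enumerate}
\item Almost surely, every response is sampled infinitely often, and $\sum_t\Gamma_t^\gamma<\infty$ if and only if $\gamma>k$.

\item Suppose the rule is one-sided. For all $0<u_1<\dots<u_J$, as $t\to\infty$,
\begin{equation}\label{limit}
\big(\pi_{\lfloor t^{u_1}\rfloor},\dots,\pi_{\lfloor t^{u_J}\rfloor}\big)\longrightarrow\big(\delta_{Y(\log u_1)},\dots,\delta_{Y(\log u_J)}\big)
\end{equation}
in distribution, where $\delta_y$ is the point mass at $y$. Both $\Gamma_t$ and $1-\max_y\pi_t(y)$ equal $t^{-1/k+o(1)}$ in probability. For every correct $y$,
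\begin{equation}\label{return}
\E\,\pi_t(y)\to\prod_{s\preceq y,\ |s|<T}\frac1{d_s},\qquad\text{and}\qquad\limsup_{t\to\infty}\pi_t(y)=1\ \text{ almost surely}.
\end{equation}

\item Suppose the rule is contrastive. Let $M_1=\{y\}\subseteq Y^*$ and $M_2=Y^*\setminus M_1$. Assume that $\pi_0(y)\ge p>0$, that $\pi_0(M_2)\le\epsilon$, and that each wrong response has initial probability at least $\lambda>0$. With probability at least
\begin{equation}\label{lock}
1-C_p\,\epsilon^{1/(2T-1)}\log(e/\lambda),
\end{equation}
no sample from $M_2$ ever receives a nonzero advantage, and $\pi_t(y)$ is nondecreasing with limit $1$. Here $C_p$ depends only on $p,v,T,n,\eta$ and the rule.

From every initialization, each correct $y$ has $\Pr(\pi_t\to\delta_y)>0$. If $T=1$, the logarithm in \eqref{lock} can be dropped, and $\pi_t$ converges to a point mass almost surely.
\end{enumerate}
In particular, if $|Y^*|\ge2$, the policy converges with positive probability if and only if $A^+_{k-1}=0$.
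\end{theorem}

Each claim of the theorem in \cite{Yu} now has a counterpart for the whole run. The rare mode is always discovered, but under a contrastive rule it is unlikely ever to be rewarded. Monotone growth of $M_1$ then holds exactly, at all times. Under a one-sided rule, \eqref{return} instead gives $\liminf_t\pi_t(M_1)=0$ almost surely for every $M_1\subsetneq Y^*$. Finally, the gap vanishes for every rule, with critical exponent $k$ and without assuming that $\pi_t(M_1)\to1$.

The three parts are proved in the next three subsections. We write $\Delta U=U_{t+1}-U_t$ and $\int\phi\,dU=\sum_{j<t}\phi_j\Delta U_j$. The symbols $O$, $o$ and $\sim$ hold almost surely as $t\to\infty$, with random constants. We use two standard facts \cite[Chapter 12]{Williams}.
\begin{itemize}
\item[(SL)] A martingale $S$ with bounded increments converges on $\{\langle S\rangle_\infty<\infty\}$ and is $o(\langle S\rangle)$ on the complement. Here $\langle S\rangle$ is its predictable quadratic variation.
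\item[(BC)] If $z_t\in[0,C]$ is determined by the end of step $t$, then almost surely $\sum z_t<\infty$ if and only if $\sum\E_tz_t<\infty$. This follows from (SL) applied to $\sum(z_t-\E_tz_t)$.
\end{itemize}

\subsection{Discovery and the Vanishing Gap}

\begin{proof}[Proof of Part 1]
For every prefix, including complete responses, put $N_s(t)=\sum_{j<t}\kappa_j\pi_j(s)$. Fix $s$ with $|s|<T$, and abbreviate $\theta_a=\theta_{s,a}$ and $\pi_a=\pi(a\mid s)$. The increment $\Delta\theta_a$ is the variable $g$ for
\[
\psi_a(y)=\one\{s\preceq y\}\big(\one\{sa\preceq y\}-\pi_a\big).
\]
By \eqref{mean} and Lemma~\ref{noise}(a),
\begin{equation}\label{drift}
\E_t\Delta\theta_a=\pi_a\big(q(s)-q(sa)\big)\Delta N_s,\qquad\E_t|\Delta\theta_a|\le C\pi_a\Delta N_s=C\Delta N_{sa}.
\end{equation}
Since $\sum_a\psi_a=0$, the sum $\sum_a\theta_a$ is conserved. We normalize it to zero, so that $Z=\sum_ae^{\theta_a}\ge1$. Define
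\[
\tau=1+\int Z^{-1}dN_s,\qquad L=\log\tau,\qquad X_a=\theta_a+L.
\]
The increments of $\tau$ are bounded. Hence
\begin{equation}\label{clock}
\sum_aX_a=vL,\qquad e^{X_a}\Delta L\le\pi_a\Delta N_s=e^{\theta_a}\Delta\tau\le Ce^{X_a}\Delta L.
\end{equation}

\step{Step 1: A floor for the logits.}
Fix $\delta>0$. At steps with $X_a\le-\delta L$, we have $\E_t|\Delta\theta_a|\le C\tau^{-1-\delta}\Delta\tau$, which is summable. By (BC), $\theta_a$ has finite total variation over these steps. Going back to the last time at which $X_a>-\delta L$, or to time zero, and using that $L$ increases, we obtain
\begin{equation}\label{floor}
\theta_a\ge-(1+\delta)L-O(1).
\end{equation}

\step{Step 2: All clocks diverge.}
If $N_\emptyset$ were bounded, all logits would converge by \eqref{drift} and (BC). Then $\kappa$ would stay away from zero, a contradiction.

Now suppose $N_s\to\infty$. If $\tau$ were bounded, \eqref{floor} and the zero sum would bound all logits at $s$, and $N_s=\int Z\,d\tau$ would be bounded. So $L\to\infty$. If $N_{sa}=\int e^{\theta_a}d\tau$ were bounded, $\theta_a$ would converge by \eqref{drift} and (BC), and $\tau$ would be bounded. By induction, $N_s\to\infty$ for every prefix. Moreover, \eqref{clock} and \eqref{floor} give
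\begin{equation}\label{range}
-o(L)\le X_a\le vL+o(L).
\end{equation}

\step{Step 3: Dead tokens stay at the floor.}
Let $s$ be viable. Put $d=d_s$, $m=v-d$, $r=\sum_{b\text{ dead}}\pi_b$ and $D=\int r\,dN_s$. We prove
\begin{gather}
X_b=o(L)\ \text{ for dead }b,\qquad D=mL+o(L),\label{dead}\\
\sum_tq_t(s)^{1+\delta}\Delta N_s(t)<\infty\quad\text{for every }\delta>0,\label{summable}
\end{gather}
by induction from the leaves. For a correct complete response, \eqref{summable} is trivial. If \eqref{summable} holds at a prefix $s'$, H\"older's inequality gives
\begin{equation}\label{holder}
\int q(s')\,dU=O(U^{1/3})\quad\text{whenever }U_0=0\text{ and }0\le\Delta U\le\Delta N_{s'}.
\end{equation}

Assume \eqref{summable} for the viable children of $s$, and first let $m\ge1$. Put $G=\sum_{a\text{ viable}}\theta_a$ and $R=\int r(1-r)\,dN_s$. By \eqref{drift},
\[
\E_t\Delta G=r\big(1-q(s)\big)\Delta N_s=\Delta R-\sum_{a\text{ viable}}q(sa)\,r\pi_a\Delta N_s.
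\]
The subtracted terms sum to $O(R^{1/3})$ by \eqref{holder}. Lemma~\ref{noise}(a), applied to $\sum_{a\text{ viable}}\psi_a$, gives $\E_t(\Delta G)^2\le C\Delta R$. Hence $G=R+o(R)+O(1)$ by (SL). In particular $G$ is bounded below, so some viable token has $X_a\ge L-O(1)$ at each time. Also $G=-\sum_{b\text{ dead}}\theta_b\le mL+o(L)$, so $R=O(L)$.

Fix $\delta\in(0,1/4)$ and a large $t$. Consider the steps $j<t$ with $L_j\ge(1-\delta)L_t$. Suppose that at each of them some dead token had $X_b>\delta L_t$. Then $r(1-r)\ge\frac12\min(r,1-r)$ and \eqref{clock} would give $R_t\ge\frac12e^{\delta L_t}(\delta L_t-C)$, contradicting $R=O(L)$. So at some such step $j$, all dead logits are at most $-(1-2\delta)L_t$.

A dead logit has nonpositive drift. Its martingale part, restricted to steps with $r\le1/2$, has predictable variation at most $CR$. By (SL), that martingale is $o(L_t)$ uniformly up to time $t$. Thus, starting from step $j$, all dead logits remain below $-(1-3\delta)L_t$ as long as the preceding steps had $r\le1/2$. This bound itself forces $r\le1/2$, because $Z\ge1$. It therefore persists up to time $t$.

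Together with \eqref{range}, this proves $X_b=o(L)$. Consequently $r\le e^{-L+o(L)}$ and $D\sim R\sim G\sim mL$. Since $D$ has bounded increments, $\int r^{1+\delta}dN_s=\int r^\delta dD$ is bounded for every $\delta>0$. If $m=0$, this bound and \eqref{dead} are trivial. In both cases \eqref{summable} follows from
\[
q(s)^{1+\delta}\le2^\delta\Big(r^{1+\delta}+\sum_{a\text{ viable}}\pi_a\,q(sa)^{1+\delta}\Big).
\]

\step{Step 4: Conclusion.}
Since $N_y\to\infty$ and $\kappa\le C$, (BC) shows that every $y$ is sampled infinitely often. Summing $N_y$ over wrong $y$ gives $\sum\kappa_tq_t=\infty$, so $\sum q_t^k=\infty$. At the root, \eqref{summable} gives $\sum q_t^{k+\delta}<\infty$. In particular $q_t\to0$, and so $\Gamma_t\sim q_t$.
\end{proof}

\subsection{Temporary Collapse Under One-Sided Rules}

\begin{proof}[Proof of Part 2]
We show that one token dominates at almost all times, which makes the drift of the logits nearly linear. The linear drift then determines the transition law.

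Fix a viable $s$ with $|s|<T$, and keep the notation above. Define
\[
K=\begin{cases}vD/m,&m\ge1,\\ vL,&m=0,\end{cases}\qquad x_a=\frac{\theta_a}K+\frac1v,\qquad\nu=\frac mv.
\]
The increment $\Delta K$ is bounded and known before the step. By \eqref{range} and \eqref{dead}, $K\sim vL$ and $x_a=X_a/(vL)+o(1)\ge-o(1)$. Also $\sum_ax_a=1$. Put
\[
Q=\sum_a\int\pi_a(1-\pi_a)\,dN_s,\qquad F=\sum_{a\text{ viable}}\int\pi_a(1-\pi_a)\,q(sa)\,dN_s.
\]
Then $\Delta Q=\kappa\sum_a\E_\pi\psi_a^2$, and $F=O(Q^{1/3})$ by \eqref{holder}. For viable $a$,
\[
q(s)-q(sa)=r+\sum_{b\ne a,\ b\text{ viable}}\pi_bq(sb)-(1-\pi_a)q(sa).
\]
Since $\pi_a\le1-\pi_b$ for $b\ne a$, and $\Delta D=\nu\Delta K$, equation \eqref{drift} yields
\begin{equation}\label{linear}
|\E_t\Delta\theta_a-\nu\pi_a\Delta K|\le\Delta F\qquad(a\text{ viable}).
\end{equation}

\step{Step 1: The accumulated noise is polynomial in $K$.}
A martingale with $S_0=0$ and bounded increments satisfies
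\[
\langle S\rangle_t=O\big(1+\max_{j\le t}|S_j|^{5/2}\big).
\]
Indeed, at the exit time from $(-2^i,2^i)$, the mean of $\langle S\rangle$ is at most $(2^i+C)^2$. By Markov's inequality and the Borel--Cantelli lemma, its value there is at most $2^{5i/2}$ for all large $i$.

Apply this to the martingale part $S_a$ of $\theta_a$. On responses through $sb$ we have $\sum_a|\psi_a|=2(1-\pi_b)$. Therefore
\[
W:=\sum_{j<t}\kappa_j\sum_a\E_\pi[|\psi_a|\chi]\le2D+2F=O(K+Q^{1/3}).
\]
By \eqref{mean}, $W$ bounds the total absolute drift. Since $\theta_a=O(K)$, we get $S_a=O(K+Q^{1/3})$. On the other hand, $q\to0$ and Lemma~\ref{noise}(b) give $\sum_a\langle S_a\rangle\ge cQ-CW-O(1)$. This is the only place where one-sidedness is used. It follows that $Q=O(K^{5/2}+Q^{5/6})$, and hence
\begin{equation}\label{budget}
Q=O(K^{5/2}),\qquad F=o(K),\qquad\sum_{j<t}\kappa_j\E_\pi[\psi_a^2(\chi+q)]=O(K).
\end{equation}
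In the last estimate, the $\chi$ term is at most $W$, and the $q$ term is $O(Q^{1/3})$ by \eqref{holder} at the root.

\step{Step 2: One token dominates at almost all times.}
Let $X_{(2)}$ be the second largest $X_a$. Its token has probability at most $1/2$, so $\Delta Q\ge\frac12e^{X_{(2)}}\Delta L$. Fix $\delta\in(0,1/4)$. By \eqref{budget}, the sum of $\Delta L$ over steps with $2^i\le L<2^{i+1}$ and $X_{(2)}>\delta L$ is $O(2^{5i/2}e^{-\delta2^i})$. Also $\Delta K\le e^{o(L)}\Delta L$ by \eqref{clock} and \eqref{dead}. So both $\Delta L$ and $\Delta K$ have finite sums over all steps with $X_{(2)}>\delta L$.

At every other late step, all but one of the $X_a$ lie in $[-\delta L,\delta L]$. The remaining one is within $v\delta L$ of $vL$, and its token is viable by \eqref{dead}. Let $e_a$ be the $a$-th unit vector, and call a step \emph{$\delta$-mixed} if $\|x-e_a\|_\infty>\delta$ for all viable $a$. Since $\delta$ was arbitrary,
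\begin{equation}\label{mixed}
\sum_{t\ \delta\text{-mixed}}\Delta K_t<\infty\qquad\text{for every }\delta>0.
\end{equation}
We deduce
\begin{equation}\label{pure}
\int|\pi_a-x_a|\,dK=o(K),\qquad\log N_s\sim K.
\end{equation}
For the first claim, if $\|x-e_b\|_\infty\le\delta$, then token $b$ leads by a logit gap of at least $(1-2\delta)K$. Hence $|\pi_a-x_a|\le\delta+o(1)$ outside the mixed steps. For the second, \eqref{clock} and \eqref{range} give $N_s\le e^{vL+o(L)}$. The steps $j<t$ with $L_j\ge(1-\delta)L_t$ and $X_{(2)}\le\delta L_j$ have total $\Delta L$ at least $1$ for large $t$. They give $N_s\ge e^{v(1-\delta)^2L_t}$.

\step{Step 3: The dominant token persists over short windows.}
Let $\ell\to\infty$ be a scale parameter. Below, ``with high probability'' means with probability tending to one as $\ell\to\infty$. Let $\sigma(u)=\sigma_s(u)$ be the first time with $K\ge u\ell$. Let $\xi_s^\ell(u)$ be the likeliest viable token at that time, with ties broken in a fixed order. For $0<\gamma<1/4$ and $0<h<u/4$, we claim
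\begin{equation}\label{window}
\limsup_{\ell\to\infty}\Pr\Big(x_{\xi_s^\ell(u)}<1-\gamma\text{ at some time in }[\sigma(u-h),\sigma(u+h)]\Big)\le\frac{20h}{\gamma u}.
\end{equation}

Let $\rho$ be the first step from $\sigma(u-2h)$ on that is not $(h/u)$-mixed, and let $a$ be its dominant token. By \eqref{mixed}, $\rho<\sigma(u-h)$ with high probability. On this event, consider
\[
U=K(1-x_a)=(1-1/v)K-\theta_a\qquad\text{on }[\rho,\sigma(u+h)].
\]
It has bounded increments, and $U_\rho\le h\ell$. By \eqref{linear}, $|\E_t\Delta U|\le2\Delta K+\Delta F$. So with high probability, its total absolute drift is at most $7h\ell$ and $U\ge-h\ell$ throughout.

Stop when $U<-h\ell$ or when the next step would exceed this drift bound. Subtract the drift and add $9h\ell$. For large $\ell$ the result is a nonnegative martingale that starts below $10h\ell$ and dominates the stopped $U$. The maximal inequality gives $\Pr(\max U\ge\gamma u\ell/2)\le20h/(\gamma u)+o(1)$. Otherwise $x_a\ge1-\gamma$ throughout, because $K\ge u\ell/2$, and then $a=\xi_s^\ell(u)$ for large $\ell$. This proves \eqref{window}. Letting $h\to0$ also shows that
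\begin{equation}\label{vertex}
x(\sigma(u))-e_{\xi_s^\ell(u)}\to0\quad\text{in probability}.
\end{equation}

\step{Step 4: An approximate martingale for each prefix.}
Fix $0<u_0<u_1<\dots<u_J$ and viable tokens $a_1,\dots,a_J$ at $s$. On the stretch $\sigma(u_{j-1})\le t\le\sigma(u_j)$, put
\[
U^j=\frac1d+\Big(\frac K{u_j\ell}\Big)^{d/v}\Big(x_{a_j}-\frac1d\Big)
=\frac1d+(u_j\ell)^{-d/v}K^{-\nu}\Big(\theta_{a_j}-\frac{\nu K}d\Big).
\]
Expanding $(K_{t+1}/K_t)^\nu$ to first order gives
\begin{equation}\label{increment}
\Delta U^j=(u_j\ell)^{-d/v}K_{t+1}^{-\nu}\Big[\Delta\theta_{a_j}-\nu x_{a_j}\Delta K+O(\Delta K/K)\Big].
\end{equation}
The prefactor is $O(1/\ell)$, and every term except $\Delta\theta_{a_j}$ is known before the step. By \eqref{linear}, \eqref{budget} and \eqref{pure}, the sum of $|\E_t\Delta U^j|$ over the stretch tends to zero almost surely as $\ell\to\infty$.

Let $I_j$ be the indicator that $\xi^\ell_s(u_i)=a_i$ for all $i<j$. Let $w_j$ be the product of the transition probabilities \eqref{kernel} along $a_j,\dots,a_J$ at $u_j,\dots,u_J$, with $w_J=1$. Define a process $H_s$ that starts at $w_1/d$, has increments $I_jw_j\Delta U^j$ on stretch $j$, and is constant elsewhere. Its initial value is
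\[
H_s(0)=\Pr\big(\xi_s(\log u_j)=a_j\text{ for all }j\big).
\]

The difference $H_s-I_jw_jU^j$ is constant on stretch $j$. On the first stretch, its absolute value is at most $\omega+o(1)$, where $\omega=(u_0/u_1)^{1/v}$. At time $\sigma(u_j)$, by \eqref{vertex}, $I_jw_jU^j$ equals $I_{j+1}w_j$ up to an error that vanishes in probability. For $j<J$, so does $I_{j+1}w_{j+1}U^{j+1}$. Hence, with high probability,
\begin{equation}\label{terminal}
\sup_t|H_s(t)|\le3,\qquad|H_s(\infty)-I_{J+1}|\le2\omega.
\end{equation}

\step{Step 5: The joint law over all prefixes.}
Choose tokens as in Step 4 at every viable $s$ with $|s|<T$, and put $\Pi=\prod_sH_s$. We claim that $\sum_t|\E_t\Delta\Pi|\to0$ in probability. Expand $\Delta\Pi$ into products of increments at distinct prefixes. By \eqref{terminal}, the remaining factors are bounded with high probability.

Terms with one increment contribute $o(1)$ by Step 4.

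For terms with two increments, note that scores at distinct prefixes $s,s'$ are orthogonal under $\pi$. If neither prefix extends the other, their product is zero. If $s'$ extends $s$, the score at $s$ is constant on responses through $s'$, and the score at $s'$ has mean zero. So Lemma~\ref{noise}(c) applies. By \eqref{budget} and \eqref{increment}, the products of two logit increments contribute $O(\ell^{-2})\cdot O(\ell)$. The other products from \eqref{increment} contain a factor $\Delta K$ and obey the same bound.

For three or more increments, use $|\Delta H_s|=O(1/\ell)$. Lemma~\ref{noise}(a) and $\E_\pi|\psi_a|=2\E_\pi\psi_a^2$ give $\E_t(\Delta\theta_a)^2\le C\Delta Q$. So $\sum_t\E_t(\Delta H_s)^2=O(\ell^{1/2})$, and these terms contribute $O(\ell^{-1/2})$. The claim follows.

Now stop $\Pi$ as soon as some $|H_s|$ exceeds $3$, or some next increment $|\Delta H_s|$ could exceed $1$, or the total absolute drift of $\Pi$ including the next step exceeds $\omega$. With high probability this never happens. The stopped process is bounded uniformly in $\ell$, and its final expectation is within $\omega$ of $\Pi(0)$. By \eqref{terminal},
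\[
\limsup_{\ell\to\infty}\Big|\Pr\big(\text{all }\xi^\ell_s(u_j)\text{ equal the chosen tokens}\big)-\Pi(0)\Big|\le C\omega.
\]
Neither term on the left depends on $u_0$. Letting $u_0\to0$ proves
\begin{equation}\label{joint}
\big(\xi_s^\ell(u_j)\big)_{s,j}\longrightarrow\big(\xi_s(\log u_j)\big)_{s,j}\quad\text{in distribution}.
\end{equation}

\step{Step 6: Return to training time.}
Write $N=N_\emptyset$. By (A), each viable $s$ of length $T-1$ has a dead token. By \eqref{range}, \eqref{dead} and \eqref{pure}, its conditional probability is at least $N_s^{-1-o(1)}\ge N^{-1-o(1)}$. These prefixes have total probability at least $1-q\to1$. Hence $q\ge N^{-1-o(1)}$.

Summing $\kappa_j$ over $t/2\le j<t$ gives $N\ge tN^{-(k-1)-o(1)}$. Conversely, $\sum q_j^{k+\delta}<\infty$ and H\"older's inequality give $N=O(t^{(1+\delta)/(k+\delta)})$. Therefore
\begin{equation}\label{time}
N(t)=t^{1/k+o(1)},\qquad q_t\ge t^{-1/k-o(1)}.
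\end{equation}

Take $\ell=(\log t)/k$, $t_u=\lfloor t^u\rfloor$ and $N^*=N(t_u)$, so that $\log N^*\sim u\ell$. Let $y$ be the response built from the tokens $\xi_s^\ell(u)$, and let $s_i$ be its prefix of length $i$. Suppose the exceptional event in \eqref{window} occurs at no prefix. For $0\le i<T$, put
\[
\mathcal T_i=\{j\le t_u:N(j)\ge(i+1)N^*/(T+1)\}.
\]
We claim that, for large $t$ and all $j\in\mathcal T_i$,
\[
N_{s_i}(j)\ge2^{-T-1}N^*/(T+1)\qquad\text{and}\qquad j\in[\sigma_{s_i}(u-h),\sigma_{s_i}(u+h)].
\]
The first property implies the second, by $N_{s_i}\le N$ and \eqref{pure}. It holds for $i=0$ by definition. If both hold up to $i$, then throughout $\mathcal T_i$ each of the first $i+1$ tokens of $y$ has conditional probability at least $1/2$. For $j\in\mathcal T_{i+1}$ this gives $N_{s_{i+1}}(j)\ge2^{-T}(N^*/(T+1)-C)$, which completes the induction.

The time $t_u$ lies in every $\mathcal T_i$. At that time each token of $y$ leads by a logit gap of at least $(1-2\gamma-o(1))u\ell$. Hence
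\[
q_{t_u}\le1-\pi_{t_u}(y)\le t_u^{-(1-2\gamma)/k+o(1)}.
\]
The excluded probability is at most $Ch/(\gamma u)+o(1)$. Let $h\to0$ and then $\gamma\to0$. With \eqref{joint}, this proves \eqref{limit}. With \eqref{time}, it proves the two rates.

The first claim in \eqref{return} follows from \eqref{limit}. For the second, the finite chain $(\xi_s)_s$ is irreducible, so $\Pr(Y(j)\ne y\text{ for }j=1,\dots,J)\to0$ as $J\to\infty$ for each correct $y$. Apply \eqref{limit} with $u_j=e^j$. For every $t_0$ and $\delta>0$, it follows that almost surely $\pi_t(y)>1-\delta$ for some $t\ge t_0$.
\end{proof}

\subsection{Permanent Collapse Under Contrastive Rules}

\begin{proof}[Proof of Part 3]
Constants may now depend on $p$. Groups with fewer than $k$ wrong samples cause no update, and $\alpha=\eta A_k^->0$. Let $\zeta$ be the first step at which a sample from $M_2$ receives a nonzero advantage.

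Let $s_i$ be the prefix of $y$ of length $i$. A response \emph{leaves at $i$} if its longest common prefix with $y$ is $s_i$, where $i<T$. Let $\phi_i$ be the probability of a wrong response that leaves at $i$, so that $q=\sum_i\phi_i$. By (A) such a response exists, and hence $\phi_i\ge\lambda$ initially.

\step{Step 1: Exact monotonicity before $\zeta$.}
Consider a step $t<\zeta$, and write $s_{i+1}=s_ia$. For $b\ne a$, let $w_b\ge0$ be the sum of $-\eta A_l$ over samples through $s_ib$. Let $B$ be the sum of $\eta A_l$ over samples through $s_i$. Every positive advantage belongs to a copy of $y$, so $B\ge\eta\sum_lA_l\ge0$. Then
\[
\Delta\theta_{s_i,b}=-w_b-B\pi(b\mid s_i)\le0,\qquad\Delta\theta_{s_i,a}=-\sum_{b\ne a}\Delta\theta_{s_i,b}\ge\sum_{b\ne a}w_b.
\]
Thus all the probabilities $\pi_t(s_i)$, including $\pi_t(y)$, are nondecreasing up to time $\zeta$.

Let $h_i\ge0$ be the total increase of $\theta_{s_i,a}$ since time zero. Every other logit at $s_i$ has fallen by at most $h_i$. So the ratio $\pi(b\mid s_i)/\pi(a\mid s_i)$ has been multiplied by a factor in $[e^{-2h_i},e^{-h_i}]$.

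At $s_ib$ or a prefix extending it, one step changes the difference of any two logits by at most $2w_b$. The conditional log-probability of any completion of $s_ib$ has therefore changed by at most $2(T-1)h_i$ in total. Since $p\le\pi_0(s_{i+1})\le\pi_t(s_{i+1})\le1$, we obtain, for $t\le\zeta$,
\begin{equation}\label{flux}
\lambda e^{-2Th_i}\le\phi_i\le\frac{e^{-h_i}}p,\qquad1-\pi_t(y)\le\frac1p\sum_ie^{-h_i}.
\end{equation}
With $\beta=1/(2T-1)$, the same estimates and a weighted geometric mean give
\begin{equation}\label{rare}
\pi_t(M_2)\le\frac1p\sum_i\min\big(\epsilon e^{(2T-3)h_i},e^{-h_i}\big)\le\frac{\epsilon^\beta}p\sum_ie^{-\beta h_i}.
\end{equation}

\step{Step 2: Summing the risk over all steps.}
Call a group a \emph{$j$-group} if it consists of $n-k$ copies of $y$ and $k$ wrong responses, at least one of which leaves at $j$. At a step $t\le\zeta$, its conditional probability is at least $p^{n-k}q^{k-1}\phi_j\ge c\kappa\phi_j$. It raises $h_j$ by at least $\alpha$. So for every nonincreasing $\Phi\ge0$,
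\begin{equation}\label{count}
\E\sum_{t\le\zeta}\kappa\phi_j\Phi(h_j)\le C\sum_{l\ge0}\Phi(l\alpha).
\end{equation}
Rewarding $M_2$ requires a sample from $M_2$ and at least $k$ wrong samples. This has conditional probability at most $C\kappa q\,\pi_t(M_2)$. By \eqref{rare},
\[
\Pr(\zeta<\infty)\le C\epsilon^\beta\sum_{i,j}\E\sum_{t\le\zeta}\kappa\phi_je^{-\beta h_i}.
\]
Put $\Lambda=\log(1/(\lambda p))$. If $h_j\ge\Lambda+2Th_i$, then $\phi_j\le\phi_i$ by \eqref{flux}. Otherwise $h_i\ge(h_j-\Lambda)_+/(2T)$. In either case,
\[
\phi_je^{-\beta h_i}\le\phi_ie^{-\beta h_i}+\phi_je^{-\beta(h_j-\Lambda)_+/(2T)}.
\]
Now \eqref{count} gives $\Pr(\zeta<\infty)\le C\epsilon^\beta(1+\Lambda)$. If $T=1$, only $i=j=0$ occurs, and the bound is $C\epsilon$.

By Part 1, $q_t\to0$. On $\{\zeta=\infty\}$, the lower bound in \eqref{flux} then forces $h_i\to\infty$ for every $i$. Hence $\pi_t(y)\to1$, which proves \eqref{lock}.

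\step{Step 3: Arbitrary initialization.}
Take any correct $y$ and put $p=\pi_0(y)$. With positive probability, the first $lT$ groups consist of $l$ $j$-groups for each $j<T$. Afterwards $\pi(y)\ge p$ and $\pi(M_2)\le Te^{-l\alpha}/p$. Since updates are bounded, every response has log-probability at least $-O(l)$. Restarted from this state, the bound \eqref{lock} is positive for large $l$.

Finally, let $T=1$. At any time with $q_t\le1/2$, some correct $y$ has $\pi_t(y)\ge1/(2v)$. Take $p=1/(2v)$. Given that a group has at least $k$ wrong samples, it is a $0$-group with probability at least $c$. So the next $l$ such groups are all $0$-groups with probability at least $c^l$. For a fixed large $l$, the bound $C\epsilon$ is then below $1/2$. Thus the conditional probability of convergence to a point mass is at least $c^l/2$ at all late times. By L\'evy's zero-one law, it converges to the indicator of that event. The event therefore has probability one.
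\end{proof}

\section{Discussion and Conclusion}

We have extended the Exploration Vanishing theorem from one approximate update to the whole sampled run, and found that its long-run reading holds for only one of two classes of rules.

The objective governs the disappearance of failures. Every rule of order $k$ has the same critical exponent for the gap, in agreement with the collinearity observed in \cite{Yu}. The estimator governs the fate of the modes. Rules \eqref{ei} and \eqref{l2o} have the same expected update at every $\theta$, yet the first revives every correct response infinitely often and the second can lock in forever. Likewise, giving any positive advantage to all-correct groups turns GRPO into a one-sided rule.

The revival is very slow. For $T=1$ with $d$ correct responses and $u>1$, the probability that the same response dominates at steps $t$ and $t^u$ tends to $1/d+(1-1/d)u^{-d/v}$. A typical late checkpoint is still nearly deterministic. One-sided rules are therefore no substitute for the explicit exploration mechanisms recommended in \cite{Yu}.

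Our results concern one prompt and tabular logits, whereas the first-order argument of \cite{Yu} leaves the parameterization unspecified. Part 3 takes the discovered mode to be a single response. For contrastive rules with $T\ge2$, we prove convergence with positive probability, and with high probability under \eqref{lock}. Almost sure convergence in that case, and the best exponent of $\epsilon$, remain open.

\section*{Broader Impact Statement}

These are mathematical results about an idealized training process. They suggest that estimators with the same mean should not be assumed to have the same effect on solution diversity.

\end{document}
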